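# Poisson Bounds with Constant One on the Deviation Probability for Sums of Independent Non-Negative Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a sum of independent non-negative random variables with total mean $m$ and total second moment $v$, and let $x=t/\sqrt v>0$. We bound $\Pr\{m-S\ge t\}$ by a supremum of Poisson tails, interpolated by the incomplete gamma function. The bound equals $e^{-x^2}$ for $x\le\sqrt3$ and the normal tail $\Phi(-x)$ for $x\ge2$, and it is best possible in both ranges. For $x\ge 2.1$ and $t\le m$ we prove a stronger bound, the interpolated Poisson tail with parameter $m^2/v$. This is best possible whenever $m(m-t)/v$ is an integer.

*Key words and phrases:* Deviation bounds, lower tails, Poisson domination, incomplete gamma function.

*Mathematics Subject Classification:* 60E15, 60G50.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent and non-negative. Write $S=\sum_iX_i$, $m=E[S]$ and $v=\sum_iE[X_i^2]$, and assume $0<v<\infty$. For $t>0$ put $x=t/\sqrt v$. The subject of this paper is the pair of inequalities

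$$\Pr\{m-S\ge t\}\le e^{-x^2}\qquad(x\le\sqrt3),\tag{1.1}$$

$$\Pr\{m-S\ge t\}\le \Pr\{\Pi_{m^2/v}\le k\}\le\Phi(-x)\qquad\Big(x\ge2.1,\ \ k=\tfrac{m(m-t)}{v}\in\{0,1,\dots\}\Big).\tag{1.2}$$

Here $\Pi_\lambda$ is Poisson with mean $\lambda$, and $\Phi$ is the standard normal distribution function. Both are special cases of Theorem 2.1, which gives a bound for every $t>0$.

Maurer [7] proved the bound $e^{-x^2/2}$. This bound and a Poisson refinement also follow from earlier work of Pinelis and Utev [10]. Bentkus [2] obtained improvements for one-sidedly bounded martingale differences. The strongest published results that we know are due to Pinelis [9], who compared generalized moments of $S$ with those of binomial, Poisson and normal variables. His results give in particular the bound $(e^2/2)\Phi(-x)$. The moment comparisons are exact in the binomial and Poisson cases, but the passage from moments to probabilities loses a factor. For unweighted sums of indicators, Poisson bounds without such a factor go back to Hoeffding [4] and to Anderson and Samuels [1]. Sharp bounds have recently been found for two different problems: upper tails given only the means [3, 6], and adapted sums of $[0,1]$-valued variables [12].

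We work with the probability itself. At an extremal sum, the Lagrange conditions determine the probability that each summand is pivotal. Such conditions were used for a related problem by Meester [8]. We insert them into the Margulis–Russo formula [11] along an exponential change of measure, and compare the resulting integral with its Poisson counterpart. The comparison uses sign-change arguments of the kind treated by Karlin [5].

Section 2 contains the theorem and its proof, and Section 3 relates it to earlier bounds. Section 4 shows that it does not extend to martingales.

## 2. Statement and Proof of the Main Result

For $\lambda>0$ define

$$Q(k,\lambda)=\frac1{\Gamma(k+1)}\int_\lambda^\infty w^ke^{-w}\,dw\quad(k>-1),\qquad Q(k,\lambda)=0\quad(k\le-1).$$

For integers $k$ this is $\Pr\{\Pi_\lambda\le k\}$. Set

$$Q_x(\lambda)=Q(\lambda-x\sqrt\lambda,\lambda),\qquad G(x)=\sup_{\lambda\ge x^2}Q_x(\lambda).$$

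**Theorem 2.1.** *Let the $X_i\ge0$ be independent, with $0<v<\infty$. Let $t>0$ and $x=t/\sqrt v$.*

1. *We have $\Pr\{m-S\ge t\}\le G(x)$. Moreover $G(x)=e^{-x^2}$ for $x\le\sqrt3$ and $G(x)=\Phi(-x)$ for $x\ge2$. In these two ranges no smaller function of $x$ is a valid bound.*

2. *Let $t\le m$, $\lambda=m^2/v$ and $k=m(m-t)/v$. If $Q(k,\lambda)\le e^{-4}$, in particular if $x\ge2.1$, then*
$$\Pr\{m-S\ge t\}\le Q(k,\lambda).$$
*If also $k$ is an integer, no smaller bound depending only on $m,v,t$ is valid.*

The proof uses two lemmas on $Q$ and two propositions, of which Proposition 2.4 is the central one.

### 2.1. The incomplete gamma function

For $k>-1$ put $\delta=1-k/\lambda$ and $\omega=-\partial_kQ/\partial_\lambda Q$. The Laplace transform of $\partial_kQ$ in $\lambda$ is $(1+\theta)^{-k-1}\theta^{-1}\ln(1+\theta)$. So $\partial_kQ$ is the convolution of the gamma density with the exponential integral $E_1$, and

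$$\omega=\int_0^\lambda(1-y/\lambda)^kh(y)\,dy,\qquad h(y)=e^yE_1(y)=\int_0^\infty\frac{e^{-y\tau}}{1+\tau}\,d\tau .$$

In particular $Q$ increases with $k$. We have $(yh)'=h+yh-1=\int_0^\infty\tau e^{-y\tau}(1+\tau)^{-2}d\tau$, and rescaling $y$ shows that

$$\tilde\omega:=\lambda\,\partial_\lambda\omega=\int_0^\lambda(1-y/\lambda)^k(yh)'\,dy .$$

For $0<u<1$ write $A=1-u$, $Z=u/\lambda$ and $\rho_j=\int_0^{1/Z}y^je^{-Ay}(1-Zy)^kdy$. The substitution $\tau=A/u$ gives

$$\omega=\int_0^1\rho_0\,du,\qquad\tilde\omega=\int_0^1(1-u)\rho_0\,du.\tag{2.1}$$

Since $A+kZ=1-\delta u$, integration by parts yields

$$1=(1-\delta u+Z)\rho_0-AZ\rho_1,\qquad \rho_0=(1-\delta u+2Z)\rho_1-AZ\rho_2.\tag{2.2}$$

If $0\le k<\lambda$, then $\rho_0\le1/(1-\delta u)$. Hence $\tilde\omega\le1$, and for $k>0$ also $\omega\le-\delta^{-1}\ln(1-\delta)\le\sqrt{\lambda/k}$. Using $\ln(1-y/\lambda)\le-y/\lambda$ we get

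$$\lambda\,\partial_k\omega\le-\int_0^\lambda(1-y/\lambda)^k\,yh\,dy=\omega-\tilde\omega-\frac\lambda{k+1}.\tag{2.3}$$

Finally, along the curve $k=\lambda-x\sqrt\lambda$ we have $\lambda\delta^2=x^2$, and $Q_x'(\lambda)$ has the sign of $(1-\delta/2)\omega-1$.

**Lemma 2.2.**

1. *If $x\ge2$, then $Q_x$ is non-decreasing on $(x^2/4,\infty)$ and tends to $\Phi(-x)$. On this interval $\omega\ge1/(1-\delta/2)$ wherever $k>-1$.*
2. *If $x\le\sqrt3$, then $Q_x$ is non-increasing on $[x^2,\infty)$, and $Q_x(x^2)=e^{-x^2}$.*

*Proof.* (1) On this interval $k$ increases with $\lambda$, so we may assume $k>-1$. We have $\delta<2$ and $\lambda-k\ge2$, hence $1-\delta u+2Z\le1$. The second identity in (2.2) gives $\rho_1\ge\rho_0$, and the first then gives

$$1/\rho_0\le1-\delta u+u^2/\lambda\le(1-\delta u/2)^2 .$$

Integration over $u$ yields $\omega\ge1/(1-\delta/2)$. The limit follows from the central limit theorem.

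(2) We must show $\omega\le1/(1-\delta/2)$ for $0<\delta\le1$. For fixed $\delta$, the integral $\rho_0$ is non-decreasing in $\lambda$, so we may take $\lambda=3/\delta^2$. Put $\xi=\delta u$ and $\zeta=A/Z$. As $(1-Zy)^k$ is non-increasing, comparison with the case $k=0$ gives

$$A\rho_1/\rho_0\le1-\frac\zeta{e^\zeta-1}\le\frac{1+\zeta}4 .$$

The last step holds because the power series gives $(3-\zeta)(e^\zeta-1)/\zeta\le3+\zeta/2-\zeta^3/24<4$. By (2.2),

$$1/\rho_0\ge1-\xi+\tfrac34Z-\tfrac14A=\tfrac34-\xi+\tfrac14\xi(\delta+1/\delta)\ge\tfrac34-\tfrac12\xi .$$

Use this for $\xi\ge1/2$, and $\rho_0\le1/(1-\xi)$ for $\xi\le1/2$. In both cases $\rho_0\le1+\xi+2\xi^2$, so (2.1) gives $\tilde\omega\le(3+\delta+\delta^2)/6$.

Let $\psi$ be the digamma function. Differentiating $\partial_kQ=-\omega\,\partial_\lambda Q$ in $\lambda$ gives $\delta\omega=\ln\lambda-\psi(k+1)+\tilde\omega/\lambda$. Since $\psi(k+1)\ge\ln(k+\frac32)-\frac1{k+1}$, it suffices to prove

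$$\Delta:=\frac\delta{1-\delta/2}+\ln\Big(1-\delta+\frac{\delta^2}2\Big)-\frac{\delta^2}{3-3\delta+\delta^2}-\frac{\delta^2(3+\delta+\delta^2)}{18}\ge0 .$$

We use the three estimates

$$\frac\delta{1-\delta/2}\ge\sum_{j=1}^8\frac{\delta^j}{2^{j-1}},\qquad-\ln\Big(1-\delta+\frac{\delta^2}2\Big)\le\delta-\frac{\delta^3}6-\frac{\delta^4}8-\frac{\delta^5}{20}+\frac{\delta^7}{28},$$

$$\frac1{3-3\delta+\delta^2}\le\frac13+\frac\delta3+\frac{2\delta^2}9+\frac{\delta^3}9+\frac{\delta^4-\delta^7}{27}.$$

The second follows by integration from $(1-y+y^2/2)^{-1}\ge1+y+y^2/2-y^4/2$ on $[0,1]$. For the third, note that $(1-\delta+\frac{\delta^2}3)(1+\delta+\frac{2\delta^2}3+\frac{\delta^3}3+\frac{\delta^4}9)=1+\frac{\delta^6}{27}$ and $\delta(3-3\delta+\delta^2)\le1$. Collecting terms,

$$\Delta/\delta^3\ge(1-\delta)/36-(0.026\,\delta^3-0.044\,\delta^6).$$

The last bracket never exceeds $0.004$, and it is negative for $\delta\ge0.85$. Hence $\Delta>0$. □

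Fix $z>0$. Call an increasing concave $C^1$ function $\varphi:(0,\infty)\to(z,\infty)$ *admissible* if, for every $v>0$, the numbers $\kappa=2\varphi'(v)$ and $t=\varphi(v)-z$ satisfy

$$\kappa t\ge\kappa^2v\ge3 .$$

For example, $\varphi(v)=z+x\sqrt v$ is admissible when $x\ge\sqrt3$.

**Lemma 2.3.** *Let $0<\varepsilon\le e^{-4}$, and define $\lambda=\lambda(k)$ for $k>0$ by $Q(k,\lambda)=\varepsilon$. The curve $(z^2\lambda/k^2,\ z\lambda/k)$ is the graph of an admissible function $\varphi$. At each of its points, $x=t/\sqrt v\ge2$ and $\kappa^2v\ge\frac{64}{81}x^2$.*

*Proof.* Here $x=(\lambda-k)/\sqrt\lambda$. Lemma 2.2(1) gives $Q_2\ge e^{-4}$ on $[4,\infty)$, so $x\ge2$. With $r=\sqrt{\lambda/k}$ we therefore have

$$1\le\frac1{1-\delta/2}\le\omega\le r,\qquad k(r-1)^2=(\sqrt\lambda-\sqrt k)^2\ge\frac{x^2}4\ge1 .$$

Also $\lambda'=\omega$. Put $\ell=\lambda-k\omega\ge kr(r-1)>0$. By (2.3) and $\tilde\omega\le1$,

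$$\lambda\lambda''=\lambda\,\partial_k\omega+\omega\tilde\omega\le2\omega-1-\frac\lambda{k+1}\le\frac{r^2}{k+1}-(r-1)^2\le\frac{\ell^2}{k^2}.$$

We have $(\lambda/k)'=-\ell/k^2<0$, so $v=z^2\lambda/k^2$ decreases from $\infty$ to $0$. Differentiation gives

$$\frac1{z\varphi'(v)}=\frac\lambda{k\ell}+\frac1k,\qquad\frac d{dk}\Big(\frac\lambda{k\ell}+\frac1k\Big)=\frac{\lambda\lambda''}{\ell^2}-\frac2{k^2}<0 .$$

Thus $\varphi$ is increasing and concave.

Put $\nu=(1-\delta)\omega$ and $\theta=\kappa z/k=2(1-\nu)/(2-\nu)$. The bounds $(1-\delta)/(1-\delta/2)\le\nu\le\sqrt{1-\delta}$ imply $\frac89\delta\le\theta\le\delta$. The remaining assertions follow from $\kappa t=\lambda\delta\theta$, $\kappa^2v=\lambda\theta^2$ and $x^2=\lambda\delta^2$. □

### 2.2. Sums satisfying the Lagrange conditions

Write $b(y)=1-y/2$ and $c(y)=y\,b(y)$.

**Proposition 2.4.** *Let $S=\sum_ia_iI_i$, where $0<a_i\le1$ and the $I_i$ are independent indicators with means $p_i=1-q_i\in(0,1)$. Put $m=\sum_i p_ia_i$, $v=\sum_i p_ia_i^2$ and $S_i=S-a_iI_i$. Suppose that $z>0$, that $t=m-z\ge v\ge3$, and that for some $\alpha>0$*

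$$\Pr\{z-a_i<S_i\le z\}=\alpha\,c(a_i)\quad\text{for all }i.\tag{2.4}$$

*Then, with $x=t/\sqrt v$, we have $\Pr\{S\le z\}\le Q_x(\lambda)$ for some $\lambda\in[v,m^2/v]$.*

*Proof.* **Step 1: change of measure.** For real $s$ let $\Lambda(s)=\ln E[e^{s(S-z)}]$, $L=e^{-\Lambda}$ and $q_i(s)=q_i/(q_i+p_ie^{sa_i})$. Then $\Lambda$ is convex, and

$$\Lambda'(s)=t+\sum_ia_ip_iq_i(s)(e^{sa_i}-1).$$

For $s\ge0$ this gives $t\le\Lambda'(s)\le t+v(e^s-1)\le te^s$. Consequently

$$L(s)\le e^{-ts}\quad(s\in\mathbb R),\qquad L(s)\ge e^{-t(e^s-1)}\quad(s\ge0).\tag{2.5}$$

Also $L(s)=O(e^{sz})$ as $s\to-\infty$. These bounds justify the integrations by parts and the differentiations under the integral sign below.

The tilted probability $F(s)=L(s)E[e^{s(S-z)};S\le z]$ decreases from $1$ to $0$. Differentiating in each success probability gives

$$-F'(s)=L(s)\sum_ia_ip_ie^{sa_i}q_i(s)\,E\big[e^{s(S_i-z)};\,z-a_i<S_i\le z\big].$$

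Put $\pi(s)=\sum_ia_ic(a_i)p_ie^{sa_i}q_i(s)$. By (2.4), $-F'\le\alpha\pi L$ for $s>0$ and $-F'\ge\alpha\pi L$ for $s<0$. Given $\eta\ge0$, let $\sigma(s)=1$ for $s>0$ and $\sigma(s)=-\eta$ for $s<0$. Then

$$F(0)-\eta(1-F(0))\le\alpha\int\sigma\pi L\,ds.\tag{2.6}$$

**Step 2: the Poisson comparison.** For $a\in[v/m,1]$ put

$$\lambda=v/a^2,\qquad k=\lambda-t/a,\qquad\eta=\frac{Q(k,\lambda)}{1-Q(k,\lambda)} .$$

Then $\lambda\in[v,m^2/v]$ and $Q(k,\lambda)=Q_x(\lambda)$. By (2.6) it suffices to find $a$ with $\int\sigma\pi L\le0$. Since $x\ge\sqrt3$ and $\lambda\ge3$, Lemma 2.2(2) gives $Q_x(\lambda)\le Q_{\sqrt3}(\lambda)\le e^{-3}$. Hence $\eta<1/19$.

With $w=\lambda e^{sa}$ define the continuous function

$$R(s)=c(a)\,w^{-k}e^w\Big(\int_{\max(w,\lambda)}^\infty\zeta^ke^{-\zeta}d\zeta-\eta\int_{\min(w,\lambda)}^\lambda\zeta^ke^{-\zeta}d\zeta\Big).$$

For $s\le0$ and $k>-1$, the choice of $\eta$ gives

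$$R(s)=\eta\,c(a)\sum_{j\ge1}c_je^{jsa},\qquad c_j=\frac{\lambda^j}{(k+1)\cdots(k+j)}.\tag{2.7}$$

For $s\le0$ and $k\le-1$ we have $\eta=0$, and $R$ is a constant multiple of $w^{-k}e^w$. In both cases $R$ is positive and increasing on $(-\infty,0]$.

For $s\ge0$ put $n_y(s)=(1-e^{-sy})/y$. Since $k/\lambda\le1-a$,

$$R(s)=c(a)\int_0^\infty(1+\zeta/w)^ke^{-\zeta}d\zeta\le\frac{c(a)}{1-(1-a)e^{-sa}}=\frac{b(a)}{1+(1-a)n_a(s)}.\tag{2.8}$$

Thus $0<R\le1$ on the whole line. For $0<y<2$ define

$$g_y(s)=L(s)\Big(\sigma(s)b(y)e^{sy}+R(s)\frac{1-e^{sy}}y\Big),\qquad W(y)=\int g_y\,ds .$$

Differentiation of $R$ shows that $L(tR-R')=v\,g_a$. Since $\int(RL)'=0$, it follows that $vW(a)=\int LR\,(t-\Lambda')$. The formulas for $\pi$ and $\Lambda'$ now give

$$\int\sigma\pi L\,ds=\sum_ip_ia_i^2\int g_{a_i}(s)q_i(s)\,ds-vW(a).\tag{2.9}$$

**Step 3: the choice of $a$.** We show that $a$, a real $\beta$ and $\gamma\ge0$ can be chosen so that

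$$W(y)\le\beta+\gamma/y\quad(0<y\le1),\qquad\beta v+\gamma m=vW(a).\tag{2.10}$$

The function $W$ depends on $a$, and $a\mapsto W'(a)$ is continuous by dominated convergence. If $W'(a)\le0$ at $a=v/m$, take this $a$ and put $\gamma=-a^2W'(a)$. Otherwise put $\gamma=0$, and take either an $a$ with $W'(a)=0$, or $a=1$ with $W'(1)>0$. In every case set $\beta=W(a)-\gamma/a$. The equality in (2.10) then holds.

The function $\Psi(y)=(W(y)-\beta-\gamma/y)/b(y)$ vanishes at $a$. Either $\Psi'(a)=0$, or $a=1$ and $\Psi'(1)>0$. To write $\Psi$ as a Laplace transform, define

$$U(s)=\int_{-\infty}^sRL\quad(s<0),\qquad U(s)=-\int_s^\infty RL\quad(s>0),\qquad V(s)=\int_0^\infty2e^{-2r}U(s-r)\,dr .$$

Then $\int Ue^{sy}ds=y^{-1}\int RL\,(1-e^{sy})\,ds$ and $\int Ve^{sy}ds=b(y)^{-1}\int Ue^{sy}ds$. Hence $\Psi(y)=\int N(s)e^{sy}ds$, where

$$N=V-\eta L-\gamma\quad(s<0),\qquad N=V+L-(2\beta+\gamma)e^{-2s}\quad(s>0).$$

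For $s<0$ we have $V(s)=\int_0^\infty(1-e^{-2r})R(s-r)L(s-r)\,dr$. Here $V$ is positive and increasing. The ratio $V/L$ is also increasing, because $R$ increases and $L$ is log-concave. So $(\eta L+\gamma)/V$ is non-increasing. For $s>0$,

$$(e^{2s}N)'=e^{2s}\big((2-\Lambda')L+2U\big)<0 .$$

The signs of $N$ from left to right are therefore $-,+,-$, some of which may be absent.

The function $K(s)=\int_{-\infty}^sN(r)e^{ra}dr$ vanishes at $\pm\infty$. By the sign pattern, $K\le0$ to the left of some $s_0\in[-\infty,\infty]$ and $K\ge0$ to its right. Moreover

$$\Psi(y)=-(y-a)\int K(s)e^{s(y-a)}ds,\qquad\int K=-\Psi'(a)\le0 .$$

If $s_0$ is finite, then $\Psi(y)\le(y-a)e^{s_0(y-a)}\Psi'(a)\le0$ on $(0,1]$. If $s_0$ is infinite, then either $K\equiv0$, or $K\le0$ and $a=1$. Again $\Psi\le0$ on $(0,1]$, and (2.10) is proved.

In Steps 4 and 5, fix $y\in(0,1]$ and $p=1-q\in[0,1)$, and write $q(s)=q/(q+pe^{sy})$.

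**Step 4: the right half-line.** We claim that

$$\int_0^\infty g_y(s)q(s)\,ds\ge\frac{q\,b(y)}{et},\qquad\int_0^\infty g_y(s)q(s)(e^{sy}-1)\,ds\ge0.\tag{2.11}$$

For $s>0$ we have $g_y=b(y)Le^{sy}(1-\chi)$ with $\chi=Rn_y/b(y)$. Also $q\le e^{sy}q(s)\le qe^s$. For $j=1,2$, the bounds (2.5) and the substitution $r=e^s-1$ give

$$\int_0^\infty L(s)(1-js)_+ds\ge\int_0^\infty e^{-tr}(1-(j+1)r)_+dr .$$

As $t\ge3$, the right side is at least $0.48/t$ for $j=1$ and at least $1/(et)$ for $j=2$.

Suppose $y\ge a$. Then $n_a\ge n_y$ and $n_y\le\min(s,1/y)$, so (2.8) gives

$$\chi\le\frac{b(a)\,n_y}{b(y)(1+(1-a)n_y)}\le\min\Big(2s,\ \frac{b(a)}{b(y)(1+y-a)}\Big)\le\min(2s,1).$$

Both claims follow.

Suppose $y<a$. Then (2.8) gives $\chi\le n_y\le s$. The first integral in (2.11), divided by $q\,b(y)$, is at least

$$\frac{0.48}t-\int_1^\infty e^{-(t-1)s}(s-1)\,ds=\frac{0.48}t-\frac{e^{1-t}}{(t-1)^2}\ge\frac{0.48-0.11}t>\frac1{et}.$$

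For the second integral use $g_y\ge b(y)L\,(1-(1-y)e^{sy})/y$. The function $e^{-ts}(1-(1-y)e^{sy})(e^{sy}-1)$ is first positive and then negative on $(0,\infty)$. Its integral equals

$$\frac{y^2(t-2)}{t(t-y)(t-2y)}>0 .$$

The integral remains non-negative after inserting the positive decreasing factor $L(s)e^{ts}q(s)$. This proves (2.11).

**Step 5: the left half-line.** We claim that there is $s_1\in[-\infty,0]$, with $s_1=-\infty$ when $y\ge a$, such that

$$g_y\le0\ \text{ on }(-\infty,s_1),\qquad\int_{s_1}^0\max(-g_y(s),0)\,q(s)\,ds\le\frac{q\,b(y)}{et}.\tag{2.12}$$

If $\eta=0$, then $g_y\ge0$ for $s<0$, and we take $s_1=-\infty$. Otherwise $k>-1$, and (2.7) gives, for $u>0$,

$$g_y(-u)=-\eta\,b(y)L(-u)e^{-uy}\Big(1-\frac{f(u)}{H_y(u)}\Big),$$

where

$$f(u)=(e^{ua}-1)\sum_{j\ge1}c_je^{-jua},\qquad H_y(u)=\frac{c(y)(e^{ua}-1)}{c(a)(e^{uy}-1)} .$$

Note that $f(0)=0$ and $f(\infty)=c_1>1$. The difference $c_{j+1}-c_j$ has the sign of $t-a-ja$, so

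$$f''+(t-a)f'=\sum_{j\ge1}ja\,(ja-t+a)(c_{j+1}-c_j)e^{-jua}\le0.\tag{2.13}$$

We also need the implication

$$f'(u)>0\ \Longrightarrow\ e^u-1<\frac2{t-2}.\tag{2.14}$$

To prove it, put $\xi=e^{-ua}$. Let $J$ take the values $j=0,1,\dots$ with probabilities proportional to $c_{j+1}\xi^j$, and let $\mu=E[J]$. Logarithmic differentiation shows that $f'(u)>0$ means $\mu<\xi(1+\mu)$. The recursion for $c_j$ gives $E[J(k+1+J)]=\lambda\xi(1+\mu)$. The ratios of successive probabilities decrease, so $E[J-j\mid J\ge j]\le\mu$ for all $j$. Summing over $j\ge1$ with weights $\Pr\{J\ge j\}$ gives $E[J(J-1)]\le2\mu^2$. Hence $\lambda\mu<(k+2)\mu+2\mu^2$, and

$$t/a=\lambda-k<2(1+\mu)<2/(1-\xi).$$

Thus $1-e^{-u}\le(1-\xi)/a<2/t$, which is (2.14).

Let $y\le a$. Up to a constant, $\ln H_y$ is the sum of $(a-y)u/2$ and the even convex function $\ln(\sinh(au/2)/\sinh(yu/2))$. So $H_y$ is non-decreasing and convex. By (2.13), the difference $D=H_y-f$ has the property that $e^{(t-a)u}D'(u)$ is non-decreasing. Also $D(0)>0$. Therefore $\{D<0\}$ is empty or is an interval $(u_-,u_+)$. For $y=a$ we have $H_a=1$, so this interval is non-empty and $u_+=\infty$.

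If the set is empty, take $s_1=0$. Otherwise take $s_1=-u_+$. Then $D'(u_-)<0$, so $f'(u_-)>0$ and (2.14) applies at $u_-$. For $0\le u\le u_-$,

$$D(u)=\int_0^{u_--u}-D'(u+r)\,dr\le e^{-(t-a)u}D(0)\le e^{-(t-1)u}H_y(u).$$

Since $L(-u)\le e^{tu}$ and $e^{-uy}q(-u)\le q$, the integral in (2.12) is at most

$$\eta\,q\,b(y)\int_0^{u_-}e^udu\le\frac{2q\,b(y)}{19(t-2)}\le\frac{6q\,b(y)}{19t}<\frac{q\,b(y)}{et}.$$

Now let $y>a$. Since $(e^{uy}-1)/c(y)$ increases with $y$, we have $H_y\le H_a$. Hence $1-f/H_y\le1-f/H_a$, and the estimate for $H_a$ gives (2.12) with $s_1=-\infty$.

**Step 6: conclusion.** Splitting the integral at $s_1$ and $0$, we obtain from (2.11) and (2.12)

$$\int g_y(s)q(s)\,(e^{sy}-e^{s_1y})\,ds\ge0 .$$

As $1-q(s)=(p/q)e^{sy}q(s)$, this gives

$$W(y)-\int g_y(s)q(s)\,ds\ge\frac pq\,e^{s_1y}\int g_y(s)q(s)\,ds .$$

Hence $\int g_y(s)q(s)\,ds\le\max(W(y),0)$.

Taking $y=1$ and $p=0$ in (2.11) and (2.12) shows that $W(1)\ge0$. By (2.10), $\beta+\gamma/y\ge\beta+\gamma\ge0$ on $(0,1]$. So $\max(W(y),0)\le\beta+\gamma/y$, and (2.9) yields

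$$\int\sigma\pi L\,ds\le\sum_ip_ia_i^2(\beta+\gamma/a_i)-vW(a)=0 .\qquad\square$$

### 2.3. Reduction to the Lagrange conditions

We shall use the elementary bound

$$\Pr\{S=0\}\le\exp\Big(-\sum_i\frac{E[X_i]^2}{E[X_i^2]}\Big)\le e^{-m^2/v},\tag{2.15}$$

where vanishing summands are omitted. It follows from two applications of the Cauchy–Schwarz inequality.

**Proposition 2.5.** *Let $z>0$, let $\varphi$ be admissible, and put $x(v)=(\varphi(v)-z)/\sqrt v$. Define*

$$M=\sup\big\{Q_{x(v)}(\lambda):\ v>0,\ \ 4\varphi'(v)^2v\le\lambda\le\varphi(v)^2/v\big\}.$$

*Every sum of independent non-negative variables with $0<v<\infty$ and $m\ge\varphi(v)$ satisfies $\Pr\{S\le z\}\le M$.*

*Proof.* Extend $\varphi$ to $0$ by continuity. Call a pair $(m,v)$ feasible if $m>z$ and $m\ge\varphi(v)$. If $(m,v)$ is feasible, $v>0$ and $\kappa=2\varphi'(v)$, then concavity and admissibility give

$$\tilde v\ge0,\quad\tilde m-\kappa\tilde v/2\ge m-\kappa v/2\quad\Longrightarrow\quad(\tilde m,\tilde v)\text{ is feasible}.\tag{2.16}$$

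The law of $X_i$ is a mixture of laws with at most two atoms, each having the same value of $E[X_i-\kappa X_i^2/2]$. By (2.16) we may therefore assume that each $X_i$ takes at most two values. Collect the smaller values into a constant $d\ge0$, so that $S=d+\sum_ia_iI_i$. Feasibility persists with $m=d+\sum p_ia_i$ and the smaller value $v=\sum p_ia_i^2$.

We prove the bound for all feasible sums of this form by induction on the number $n$ of indicators. If $d>z$, which includes the case $n=0$, the probability is zero. If $d=z$, then (2.15) bounds it by $e^{-x(v)^2}=Q_{x(v)}(x(v)^2)$. This is at most $M$, because $\kappa^2v\le x(v)^2\le\varphi(v)^2/v$.

Let $d<z$, and keep $d$ fixed. Maximize $P=\Pr\{S\le z\}$ over $0\le p_i\le1$ and $0\le a_i\le a^*$, subject to $m\ge\varphi(v)$, where $a^*$ is the largest of the original weights. This set is compact. As $d<z$, all its points have $v>0$ and are feasible. The function $P$ is upper semicontinuous, so a maximizer exists. If one of its summands is constant, absorb that summand into $d$ and use the induction hypothesis. We may thus assume $a_i>0$ and $0<p_i<1$ for all $i$.

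We have $0<P<1$ and

$$\partial P/\partial p_i=-\Pr\{z-a_i<S-a_iI_i\le z\},$$

and at least one of these derivatives is non-zero. So the constraint is active: $m=\varphi(v)$. Put $\kappa=2\varphi'(v)$. If some $\kappa a_i>1$, a small decrease of $a_i$ would not decrease $P$ and would make the constraint inactive. This is impossible by the same argument, so all $\kappa a_i\le1$.

By (2.16), the vector $(p_i)$ maximizes $P$ locally on a level set of $\sum_ip_ic(\kappa a_i)$. The Lagrange conditions are exactly (2.4) for the sum $\kappa(S-d)$ and the threshold $\kappa(z-d)$. Admissibility supplies the other hypotheses of Proposition 2.4. Hence $P\le Q_{x(v)}(\lambda)$ for some $\lambda\in[\kappa^2v,(m-d)^2/v]$, and $P\le M$. □

*Proof of Theorem 2.1.* Put $z=m-t$. The case $z<0$ is trivial, and (2.15) settles $z=0$. So let $z>0$.

(1) The values of $G$ come from Lemma 2.2. For $x\ge\sqrt3$, apply Proposition 2.5 with $\varphi(v)=z+x\sqrt v$.

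For $x<\sqrt3$, multiply the variables by $t/v$, so that $t=v=x^2$. Adjoin $N$ independent indicators, each with mean $(3-x^2)/N$. For the same threshold $z$, the enlarged sum has $t=v=3$. By the case already proved,

$$\Pr\{S\le z\}\Big(1-\frac{3-x^2}N\Big)^N\le e^{-3}.$$

Letting $N\to\infty$ gives $\Pr\{S\le z\}\le e^{-x^2}$.

(2) Take $\varphi$ from Lemma 2.3 with $\varepsilon=Q(k,\lambda)$. Then $m=\varphi(v)$. At every point of the curve, Lemmas 2.2(1) and 2.3 show that the inner supremum defining $M$ is attained at the upper endpoint of the interval for $\lambda$. Its value there is $\varepsilon$, so $M=\varepsilon$. If $x\ge2.1$, then $Q(k,\lambda)=Q_x(\lambda)\le\Phi(-2.1)<e^{-4}$, so the hypothesis is satisfied.

For optimality let $X_i=(v/m)I_i$, with $n$ independent indicators of mean $\lambda/n$, where $\lambda=m^2/v$. These variables have the prescribed $m$ and $v$. If $k=m(m-t)/v$ is an integer, then $\Pr\{m-S\ge t\}\to Q(k,\lambda)$ as $n\to\infty$. This proves optimality in (2). For fixed $x$, the choices $k=0$ and $k\to\infty$ give $e^{-x^2}$ and $\Phi(-x)$, which proves optimality in (1). □

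We record two consequences.

**Corollary 2.6.** *Let the $X_i$ be independent with finite second moments, and let $t>0$.*

1. *If $X_i\ge0$ and $v>0$, then $\Pr\{m-S\ge t\}\le C\,\Phi(-t/\sqrt v)$, where*
$$C=\max_{x>0}\frac{e^{-x^2}}{\Phi(-x)}=2.544\ldots$$
*No smaller constant is valid for all $t$.*

2. *If $X_i\le b_i$ and $v'=\sum_i\big(\operatorname{Var}X_i+(b_i-E[X_i])^2\big)>0$, then $\Pr\{S-E[S]\ge t\}\le G(t/\sqrt{v'})$.*

*Proof.* The maximum in (1) is attained where $\Phi'(x)=2x\Phi(-x)$, that is, at $x\approx0.61<\sqrt3$. For $\sqrt3\le x\le2$ the probability is at most $e^{-3}<2.2\,\Phi(-2)$. Theorem 2.1(1) gives the other cases and the optimality of $C$. For (2), apply the theorem to $b_i-X_i$. □

## 3. Comparison to Other Bounds

For $x\le\sqrt3$, Theorem 2.1 doubles the exponent in Maurer's inequality. It also improves on Cantelli's bound $1/(1+x^2)$ in this range. At $x=1$, the bounds of Maurer and Cantelli and the bound (1.1) are about $0.61$, $0.50$ and $0.37$.

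In Pinelis's bound $(e^2/2)\Phi(-x)$, Corollary 2.6 replaces $e^2/2=3.69\ldots$ by the optimal constant for independent variables. For $x\ge2$ the constant becomes $1$.

When $m$ is also known, [9, Corollary 2.7] gives, in our notation,

$$\Pr\{m-S\ge t\}\le\inf_{w>k}\frac{E[(w-\Pi_\lambda)_+^3]}{(w-k)^3}.$$

For integers $1\le k<\lambda$ this is strictly larger than $\Pr\{\Pi_\lambda\le k\}$, which is the exact bound under the hypothesis of Theorem 2.1(2). For fixed $n$, [9] also contains binomial bounds. These use information that ours do not, and can be smaller.

Part (2) of the theorem is much stronger than the normal bound for large deviations. For $m=v=20$ and $t=15$ the values are approximately as follows.

| Bound | Value |
|---|---|
| Maurer [7] | $3.6\cdot10^{-3}$ |
| $\Phi(-x)$ | $4.0\cdot10^{-4}$ |
| Pinelis–Utev [10] | $3.1\cdot10^{-4}$ |
| Theorem 2.1(2), exact | $7.2\cdot10^{-5}$ |

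There is little room to extend the two explicit formulas for $G$. At $x=1.81$, the Poisson example with $k=1$ gives $0.03784\ldots$, which exceeds $e^{-x^2}=0.03777\ldots$. Along integers $k\to\infty$, the Edgeworth expansion gives

$$Q_x(\lambda)=\Phi(-x)+\frac{(4-x^2)\Phi'(x)}{6\sqrt\lambda}+o(\lambda^{-1/2}).$$

So the bound $\Phi(-x)$ fails for every $0<x<2$.

## 4. Martingales

The results of [7] and [9] have versions under conditional moment assumptions. Theorem 2.1 does not extend in this way.

**Proposition 4.1.** *For every $x>0$ there are adapted non-negative sequences $X_1,\dots,X_n$ whose conditional means equal $p=n^{-1/2}$, whose conditional second moments are at most $p$, and for which*

$$\Pr\{np-S\ge x\sqrt{np}\}\to2\Phi(-x)\qquad(n\to\infty).$$

*Proof.* Use independent indicators of mean $p$ until $\sum_{i\le j}(p-X_i)$ first reaches $x\sqrt{np}$, and set $X_i=p$ afterwards. The moment conditions hold. The event in question is that the centred walk reaches this level by time $n$. The invariance principle and the reflection principle give the limit. □

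For $x\ge2$ the limit is twice the bound for independent variables.

## 5. Conclusion

For independent non-negative summands, the best bound in terms of $x$ alone is now determined for $x\le\sqrt3$ and for $x\ge2$. The best bound in terms of $m,v,t$ is determined when $x\ge2.1$ and $m(m-t)/v$ is a non-negative integer.

We have not found the exact bound for $\sqrt3<x<2$. There it lies between the supremum of $Q(k,\lambda)$ over integers $k\ge0$ and the supremum $G(x)$ over real $k\ge0$, both subject to $\lambda-k=x\sqrt\lambda$. We conjecture that the first of these is the correct value. The exact form of Theorem 2.1(2) for non-integer $k$ also remains open.

## References

[1] T. W. Anderson and S. M. Samuels, Some inequalities among binomial and Poisson probabilities, *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, **1** (1967), 1–12.

[2] V. Bentkus, An inequality for tail probabilities of martingales with differences bounded from one side, *J. Theoret. Probab.*, **16** (2003), 161–173.

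[3] W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang and Z. Zhou, Sharp small-deviation inequalities for sums of independent nonnegative random variables, arXiv:2607.23980.

[4] W. Hoeffding, On the distribution of the number of successes in independent trials, *Ann. Math. Statist.*, **27** (1956), 713–721.

[5] S. Karlin, *Total Positivity*, Stanford University Press, 1968.

[6] Z. Ling, On Samuels' conjecture, arXiv:2608.18392.

[7] A. Maurer, A bound on the deviation probability for sums of non-negative random variables, *J. Inequal. Pure Appl. Math.*, **4**(1) (2003), Art. 15.

[8] L. E. Meester, Extremal distributions for tail probabilities of sums of iid random variables on [0,1], arXiv:0808.1669.

[9] I. Pinelis, Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables, *Electron. J. Probab.*, **21** (2016), 1–19; arXiv:1503.06482.

[10] I. Pinelis and S. Utev, Exact exponential bounds for sums of independent random variables, *Theory Probab. Appl.*, **34** (1989), 340–346.

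[11] L. Russo, On the critical percolation probabilities, *Z. Wahrsch. Verw. Gebiete*, **56** (1981), 229–237.

[12] J. Storopoli, Sharp tail bounds for adapted sums in terms of their compensators, arXiv:2612.33035.
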